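\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\leak}{\operatorname{leak}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cond}{\textsc{Cond}}
\newcommand{\ce}{\textsc{Cond-Eval}}
\newcommand{\meas}{\textsc{Measure}}
\newcommand{\eps}{\varepsilon}

\title{Support Size Estimation with Total and Winner Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many queries are needed to estimate the support size of a distribution on $n$ elements when a query to a set returns its total mass, a sample conditioned on the set, and the mass of that sample. For this model, known as \ce, the previous bounds were $\Omega(\log\log\log n)$ and $O(\log\log n)$. We prove that the answer is $(1+o(1))\log_2\log_2 n$ at any fixed accuracy, even if every nonzero mass is at least $1/n$. For relative error $\eps$ and failure probability $\delta$, it is $\Theta(\min\{n,\ \log\log n+\eps^{-2}\log(1/\delta)\})$. In the worst case, these exact real-valued answers are thus worth no more than one bit telling whether the set meets the support. The lower bounds adapt a noise-masking argument from combinatorial bandits with winner feedback.
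\end{abstract}

\section{INTRODUCTION}

Conditional sampling \citep{CFGM16,CRS15} is a standard model for learning about a distribution $D$ on a large domain $[n]$. The learner picks a set $S$ and receives an element $I$ drawn from $D$ conditioned on $S$. Many tasks that need polynomially many ordinary samples take a constant number of these \cond\ queries. Estimating the support size within a constant factor is an exception: $O(\log\log n)$ queries suffice \citep{FJOPS16}, and \citet{CKM23} proved that this many are necessary. They also introduced the stronger \ce\ oracle, which discloses the exact values of $D(I)$ and $D(S)$, and so subsumes the usual sampling and evaluation oracles of distribution testing. For this oracle they obtained a lower bound of order $\log\log\log n$, leaving an exponential gap.

In this work we close that gap, starting from a connection with bandits. \citet{CP26} study a learner who plays a set of arms and sees its total reward together with a \emph{winner}, an arm drawn from the set in proportion to its reward. If masses are read as rewards, a \ce\ query returns this feedback plus the reward of the winner. Their analysis has two parts. The total and the winner, used jointly, give unbiased estimates that neither gives alone. On the other hand, uniform noise in the rewards hides a small change from both observations at once. We use both ideas, and the second drives our main results.

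The question arises whenever weights are easier to aggregate than to count. A database may return the total sales of the products matching any predicate, along with a random sale, while the analyst wants the number of products that sold at all. Likewise, an inference engine may compute and sample from conditional distributions, while the user wants the number of possible outcomes. The known method keeps a single bit of each answer, namely whether the total is zero, and one would expect the discarded information to help.

Our main result is that, in the worst case, it does not. For a factor-two estimate, the optimal number of \ce\ queries lies between
\[
\log_2\log_2 n-5\log_2\log_2\log_2 n
\qquad\text{and}\qquad
\log_2\log_2 n+O(1).
\]
The lower bound holds under the customary promise that nonzero masses are at least $1/n$. We also show when the extra information is useful: if the nonzero masses are within a factor $\Delta$ of each other, both bounds hold with $\min\{n,\Delta\}$ in place of $n$.

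We then settle the dependence on the relative error $\eps$ and the failure probability $\delta$, removing a factor $\log(1/\eps)$ from the lower bounds of \citet{CKM23}. This improves their result for plain \cond\ as well. Finally, we determine the complexity when the queries come in a fixed number of batches. Table~\ref{tab:summary} collects the results.

\paragraph{Technical challenges.}
In the bandit lower bound of \citet{CP26}, the noise is redrawn at every round. Here the distribution is fixed, so the learner can cancel noise by subtracting one answer from another. Moreover, $q$ queries cut the domain into as many as $2^q$ cells, and we cannot afford to give away information about each cell. We handle both problems by running Gaussian elimination on the queries as they arrive. Each linear measurement is then masked by the noise of one fresh element, which never enters a later measurement. Keeping all masses above $1/n$ requires random magnitudes, and a proof that adaptively chosen sets still have a dominant element. For the leading constant we must also show that the mass of the winner, although it is a second measurement, rarely says anything new.

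\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Feedback} & \textbf{Queries} & \textbf{Reference}\\
\midrule
Whether $D(S)=0$ & $O(\log\log n+\eps^{-2})$ & \citet{FJOPS16}\\[2pt]
Winner & $\Omega(\sqrt{\log\log n})$ & \citet{ACK18}\\[2pt]
Winner and its mass & $\Omega\big(\log\log n+\frac{\eps^{-2}}{\log(1/\eps)}\big)$ & \citet{CKM23}\\[2pt]
\ce & $\Omega\big(\log\log\log n+\frac{\eps^{-2}}{\log(1/\eps)}\big)$ & \citet{CKM23}\\
\midrule
\ce & $(1+o(1))\log_2\log_2\min\{n,\Delta\}$ & Theorems~\ref{th:upper} and~\ref{th:scale}\\[2pt]
Any of the above & $\Theta(\min\{n,\log\log n+\eps^{-2}\log\frac1\delta\})$ & Corollary~\ref{cor:all}\\[2pt]
\ce, $r$ batches & $\Theta((\log n)^{1/r})$ & Theorem~\ref{th:rounds}\\
\bottomrule
\end{tabular}
\caption{Bounds for support size estimation. Earlier bounds are quoted for large $n$. Accuracy parameters that do not appear in a row are constant, and so is $r$.}
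\label{tab:summary}
\end{table}

\section{RELATED WORKS}

With ordinary samples, and nonzero masses at least $1/n$, estimating the support size up to a small constant times $n$ takes $\Theta(n/\log n)$ samples \citep{VV11}. \citet{CR14} reduce this to a constant when masses can be evaluated, by averaging $1/D(I)$. Our first query uses the same estimator.

Multiplicative estimation with conditional samples was studied by \citet{ACK18}. The closest work to ours is \citet{CKM23}, whose bounds for \ce\ are the best we are aware of. The idea of using rapidly decreasing masses with an unknown cutoff, so that the learner has to guess an integer, is theirs. Doubly logarithmic lower bounds, up to lower-order factors, are also known in the \cond\ model for equivalence testing \citep{CCK24} and mass estimation \citep{AFL25}. Those two tasks take a constant number of \ce\ queries. The symmetry within Venn cells that we use in Lemma~\ref{lem:cells} goes back to \citet{CFGM16}.

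If the learner sees only whether $D(S)=0$, the task is to estimate the number of defectives by group testing. Binary search over sampling rates is due to \citet{Sto85}, and sharp versions appear in \citet{FJOPS16} and \citet{BBH18}. Apart from its first query, our algorithm is of this known kind. \citet{CZY13} prove a lower bound of order $\log\log n+\eps^{-2}/\log(1/\eps)$ in a related counting model. \citet{BCH25} show that non-adaptive group testing needs $\Omega(\log n)$ tests, a bound that Theorem~\ref{th:rounds} extends to \ce.

Our masking step is modeled on \citet[Appendix~B]{CP26}. They bound the effect of a small change of rewards in two stages: the total, being uniform on an interval, is only slightly shifted, and the law of the winner given the total also moves little. Lemma~\ref{lem:mask} has the same two stages. Attaching exponential clocks to elements in order to measure the size of a set is an idea of \citet{Coh97}.

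\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. The incidence vector of $S$ is $\one_S$, and $e_i=\one_{\{i\}}$. For a vector $w$, we let $w(S)=\sum_{i\in S}w_i$, and $\supp w$ is the set of its nonzero coordinates. The exponential law with rate $\lambda$ is $\mathrm{Exp}(\lambda)$.

\section{PROBLEM STATEMENT}

Let $D$ be an unknown distribution on $[n]$, with support size $k=|\supp D|$. The \emph{spread} of $D$ is the ratio of its largest mass to its smallest nonzero mass. At each step the learner chooses a set $S\subseteq[n]$, possibly at random and depending on earlier answers, and observes the total $D(S)$. If $D(S)>0$, it also observes a winner $I$ and its mass $D(I)$, where
\[
\Pr(I=i)=\frac{D(i)}{D(S)}\qquad\text{for } i\in S,
\]
independently of the past. All values are exact real numbers. At the end, the learner outputs an estimate $\widehat k$.

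Let $Q(n,\Delta,\eps,\delta)$ be the least worst-case number of queries with which a learner can guarantee
\[
\Pr\left(\frac{k}{1+\eps}\le \widehat k\le(1+\eps)k\right)\ge1-\delta
\]
for every $D$ of spread at most $\Delta$. The unrestricted problem is $\Delta=\infty$. Throughout, $n\ge5$, $\Delta\ge4$, $\eps\in(0,1]$, $\delta\in(0,1/3]$, and
\[
N=\min\{n,\Delta\}.
\]

\begin{remark}
The oracle of \citet{CKM23} returns $I$, $D(I)$ and $D(I)/D(S)$, and signals a failure when $D(S)=0$. This is equivalent to the feedback above. Some authors return a uniform element of $S$ when $D(S)=0$. The learner can draw that element itself, so our lower bounds also cover this convention.
\end{remark}

\section{QUERY COMPLEXITY IN THE COND-EVAL MODEL}

We first give the algorithm and its guarantee. We then build a simulator for the oracle and derive two lower bounds from it.

\subsection{Algorithm}

For $j\in\mathbb Z$, a \emph{test at level $j$} queries a random set that contains each element independently with probability $1-2^{-2^{-j}}$. The test is \emph{negative} if the total is zero, and \emph{positive} otherwise. It is negative with probability $z_j=2^{-k/2^j}$.

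\begin{algo}\label{alg:est}
Let $h=\lceil\log(12/\delta)\rceil$.
\begin{enumerate}
\item Query $[n]$ and set $\widehat k_0=D([n])/D(I)$. Let $[a,b]$ be the smallest interval with integer endpoints that contains $\log y$ for all $y\in[\widehat k_0/\Delta,\widehat k_0\Delta]\cap[1,n]$.
\item While $b-a>1$, test at level $j=\lfloor(a+b)/2\rfloor$. Set $b=j$ if the test is negative, and $a=j$ otherwise.
\item Starting at level $a$, make $7h$ tests, moving one level down after a negative test and one level up after a positive one. Let $j^*$ be the lower median of the levels tested in this step.
\item Make $\Theta(\eps^{-2}\log(1/\delta))$ tests at level $j^*$. If a fraction $\widehat z$ of them is negative, output $2^{j^*}\log(1/\widehat z)$.
\end{enumerate}
\end{algo}

\subsection{Upper Bound}

\begin{theorem}\label{th:upper}
$Q(n,\Delta,\eps,\delta)\le\min\big\{n,\ \log\log N+O(\eps^{-2}\log(1/\delta))\big\}$.
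\end{theorem}

\begin{proof}[Proof Sketch]
The total divided by the mass of the winner is an unbiased estimate of $k$, and it is always within a factor $\Delta$ of $k$. This leaves $O(\log N)$ levels. Bisection locates $\log k$ up to $O(h)$, and the walk, as in noisy search \citep{FRPU94}, locates it up to a constant. See Appendix~\ref{app:upper} for the full proof.
\end{proof}

\subsection{Masking the Total and the Winner}\label{sec:sim}

For the lower bounds we let the oracle answer with unnormalized weights $w\in[0,\infty)^n$: it returns $w(S)$ and, if this is positive, a winner $I$ and $w_I$. One extra query to the whole domain lets us run any learner on $D=w/w([n])$. From now on, $q$ is the number of queries including this one. We let the learner act arbitrarily, within its $q$ queries, on answers that fit no admissible distribution.

Fix distinct \emph{clocks} $u_1,\dots,u_n>0$, a \emph{cutoff} $\tau>0$, and an exponent $C\ge2$. Element $i$ is \emph{alive} if $u_i\le\tau$, and the \emph{earliest} element of a set is the one with the smallest clock. The weights are
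\begin{equation}\label{eq:weights}
w_i=m_iU_i,\qquad
m_i=\begin{cases}u_i^{-C}&\text{if $i$ is alive},\\0&\text{otherwise},\end{cases}
\end{equation}
where the noises $U_i$ are independent and uniform on $[1,2)$.

A \emph{scan} of a nonempty set $R$ returns the earliest element of $R$ and its clock if that element is alive, and returns ``empty'' otherwise. The following simulator answers queries using scans alone. It knows neither $\tau$ nor the noises.

\begin{algo}[Simulator]\label{alg:sim}
Keep a list, initially empty, of \emph{rows} $v_s\in\mathbb R^n$, each with a \emph{pivot} $b_s\in[n]$ and a value $y_s$. For $a\in\{0,1\}^n$, the procedure $\meas(a)$ is as follows.
\begin{enumerate}
\item Write $a=v+\sum_s c_sv_s$, where $v$ vanishes at every pivot. Let $z=\sum_sc_sy_s$.
\item If $v=0$, return $z$. Otherwise scan $\supp v$, and return $z$ if the scan is empty.
\item If the scan returns $b$, draw $\widetilde U_b$ uniformly from $[1,2)$ and set $\widetilde w_b=m_b\widetilde U_b$. Append the row $v$ with pivot $b$ and value $y=v(b)\widetilde w_b$. Return $z+y$.
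\end{enumerate}
To answer a query $S$, call $\meas(\one_S)$. If $S$ then contains no pivot, report a zero total. Otherwise report the returned value as the total, draw a winner $I$ among the pivots in $S$ with probability proportional to $\widetilde w_I$, and report $\meas(e_I)$ as its weight.
\end{algo}

Each row is nonzero at its own pivot and zero at the pivots created before it. Hence the decomposition in the first step exists and is unique. The simulator makes at most $2q$ scans. Let $\Lambda=(2q)!$.

\begin{lemma}\label{lem:rows}
\emph{(a)} Any two nonzero entries of a row have a ratio of at most $\Lambda$ in absolute value.

\emph{(b)} Suppose the earliest element $b$ of $S$ is alive. After the call $\meas(\one_S)$, $b$ is a pivot, and every element of $S$ belongs to a scanned set whose clocks are all at least $u_b$.
\end{lemma}

\begin{proof}
(a) Suppose there are $\nu<2q$ rows when $v$ is appended, with pivot set $B$. They span the same space as the $\nu$ binary vectors that produced them. Let $G$ be the matrix with these binary vectors as rows. Its square submatrix $G_B$, formed by the columns in $B$, is invertible, and $v=a-a_BG_B^{-1}G$. By the Schur complement formula,
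\[
v(i)\det G_B=\det\begin{pmatrix}G_B&G_{\{i\}}\\a_B&a_i\end{pmatrix}.
\]
The right-hand side is an integer of absolute value at most $(\nu+1)!\le\Lambda$.

(b) After the call, $\one_S=v^0+\sum_sc_sv_s$, where $v^0$ is zero or its support was scanned and found empty. Since $S$ has an alive element, some $c_s$ is nonzero. Among the rows with $c_s\ne0$, take the one whose pivot $b'$ is earliest. A pivot is the earliest element in the support of its row. So all other terms of the sum vanish at $b'$, which gives $b'\in S$. Every element of $S$ lies in the support of some term, and these supports are scanned sets whose clocks are at least $u_{b'}$. In particular, $b'=b$.
\end{proof}

We call \emph{critical} the support of each row, just after the row is appended, and each query $S$ with an alive element, just after the call $\meas(\one_S)$. There are at most $3q$ critical sets. The earliest element of each is a pivot. For a critical set $R$, with $B$ the pivot set at that moment, define
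\[
\leak(R)=\frac{\sum_{i\in R\setminus B}m_i}{\max_{i\in R}m_i}.
\]

\begin{lemma}\label{lem:mask}
Fix the clocks, the cutoff, and $\gamma\in(0,1)$. The real run on the weights \eqref{eq:weights} and the simulated run can be coupled so that their queries and answers differ with probability at most
\[
8q\Lambda\gamma+\Pr(\text{some critical set of the simulated run has leak above }\gamma).
\]
\end{lemma}

\begin{proof}
The learner uses the same coins in both runs. We generate the simulator's noise from the real noise. When a row $v$ with pivot $b$ is appended, let
\[
\sigma=\frac{1}{v(b)m_b}\sum_{i\ne b}v(i)w_i,
\]
and let $\widetilde U_b$ be the point of $[1,2)$ that is congruent to $U_b+\sigma$ modulo one. As long as the runs agree, draw their winners from a maximal coupling, given the past and all the noises. Once they disagree, draw the winners independently.

We first check that the simulator has the correct law. We claim that, given the simulator's history, the noises of the non-pivots are independent and uniform. When a row is appended, $v$ and $b$ are determined by that history. Since $v$ vanishes at the old pivots, $\sigma$ depends only on the noises of the non-pivots other than $b$. Given those noises, $\widetilde U_b$ is a rotation of $U_b$, and so it is uniform. It is therefore independent of those noises and of the history, and the claim is preserved. The law of a simulated winner depends only on the simulator's history, so drawing it also preserves the claim.

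Next consider the totals. By Lemma~\ref{lem:rows}(a), $|\sigma|\le2\Lambda\leak(\supp v)$. The point $U_b+\sigma$ leaves $[1,2)$ with conditional probability at most $|\sigma|$. The probability that this happens for some row with leak at most $\gamma$ is thus at most $4q\Lambda\gamma$. When it does not happen, the value of the row is
\[
v(b)m_b(U_b+\sigma)=\langle v,w\rangle .
\]
An empty scan of $\supp v$ means that $\langle v,w\rangle=0$. Hence, as long as no point has left $[1,2)$, every call $\meas(a)$ returns exactly $\langle a,w\rangle$. Zero totals are reported correctly by Lemma~\ref{lem:rows}(b).

Finally consider the winner of a query $S$. Suppose that no point has left $[1,2)$ and that all leaks so far are at most $\gamma$. Then $|\widetilde w_b-w_b|\le2\Lambda\gamma m_b$ for every pivot $b$. Setting $\widetilde w_i=0$ for the non-pivots, we get
\[
\sum_{i\in S}|w_i-\widetilde w_i|\le(2\Lambda\gamma+2\gamma)\,\widetilde w(S)\le4\Lambda\gamma\,\widetilde w(S).
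\]
After normalization, the two laws of the winner are within total variation distance $4\Lambda\gamma$. Summing over the queries adds $4q\Lambda\gamma$ to the failure probability.
\end{proof}

With random clocks, the leaks are small for an exponent that does not depend on $n$. This is what keeps the masses in our hard instances above $1/n$.

\begin{lemma}\label{lem:sim}
Let the clocks be independent $\mathrm{Exp}(\lambda)$ variables, let $\beta\in(0,1)$, and let
\[
C\ge C_0(q,\beta):=\frac{24q^2}{\beta}\left(2+\ln\frac{16q\,(2q)!}{\beta}\right).
\]
For every cutoff, the real and simulated runs can be coupled, with the same clocks, so that they agree with probability at least $1-\beta$.
\end{lemma}

The proof is in Appendix~\ref{app:sim}.

\subsection{Lower Bounds}

\begin{theorem}\label{th:scale}
If $N$ exceeds an absolute constant, then
\[
Q(n,\Delta,1,1/3)\ge\log\log N-5\log\log\log N.
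\]
This holds even if the learner only has to succeed when all nonzero masses are at least $1/N$.
\end{theorem}

\begin{proof}[Proof Sketch]
The cutoff takes one of about $(\log N)/C$ geometrically spaced values, and a good estimate identifies it. Once the clocks are fixed, a scan only compares the cutoff with one clock. This already gives $\Omega(\log\log N)$. For the leading constant, we show that the scan made for the winner's weight can be empty only if the cutoff is close to the winner's clock. Apart from such narrow windows, each query has two outcomes. Appendix~\ref{app:scale} contains the full proof.
\end{proof}

\begin{theorem}\label{th:accuracy}
There are absolute constants $c,c'>0$ such that, if $\Delta\ge\exp((\eps\delta)^{-c'})$,
\[
Q(n,\Delta,\eps,\delta)\ge c\min\{n,\ \eps^{-2}\log(1/\delta)\}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We fix the cutoff and change the rate of the clocks by a factor $1+\Theta(\eps)$. However large the scanned set is, a scan contributes only $O(\eps^2)$ to the KL divergence between the two models. Appendix~\ref{app:accuracy} contains the full proof.
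\end{proof}

\begin{remark}
The quantity $Q$ can only grow when $\eps$ or $\delta$ decreases. Theorems~\ref{th:upper} and~\ref{th:scale} therefore give $Q=(1+o(1))\log\log N$ as $N\to\infty$, for every fixed $\eps$ and $\delta$.
\end{remark}

\section{QUERY COMPLEXITY IN RELATED MODELS}

Our lower bounds pass to any feedback that can be computed from a \ce\ answer. Conversely, when $\Delta=\infty$, Algorithm~\ref{alg:est} can skip its first query, and then it only checks whether totals are zero. This gives the following.

\begin{corollary}\label{cor:all}
Consider any feedback that is a function of the \ce\ answer and reveals whether $D(S)=0$. Without a bound on the spread, the query complexity of support size estimation is
\[
\Theta\big(\min\{n,\ \log\log n+\eps^{-2}\log(1/\delta)\}\big).
\]
For fixed $\eps$ and $\delta$, it is $(1+o(1))\log\log n$.
\end{corollary}

The corollary covers group tests, totals alone, and conditional samples with or without their masses, provided zero-mass sets are signaled. These models do separate when the spread is bounded. Group tests depend only on the support, so they still need about $\log\log n$ queries, while \ce\ needs a constant number.

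The bisection in Algorithm~\ref{alg:est} is highly adaptive. Our last result shows that exact totals cannot replace this adaptivity.

\begin{theorem}\label{th:rounds}
Fix $r\ge1$, and let $\Delta=\infty$, $\eps=1$ and $\delta=1/3$. Suppose the learner must submit its queries in $r$ batches, each depending only on the answers to earlier batches. Then the query complexity is $\Theta((\log n)^{1/r})$, with constants depending on $r$.
\end{theorem}

\begin{proof}[Proof Sketch]
Within a batch of $q'$ queries, the sets of pivots created under different cutoffs are nested. The batch therefore has at most $2q'+1$ outcomes. A multiway search matches the resulting bound. See Appendix~\ref{app:rounds}.
\end{proof}

\section{CONCLUSION}

For unrestricted distributions, the total, the winner and its mass together give no asymptotic advantage over a group test. Some finer questions remain. We have not determined the second-order term in Theorem~\ref{th:scale}. Theorem~\ref{th:accuracy} needs a spread exponential in a power of $1/(\eps\delta)$, and we do not know whether it holds for constant spread. Finally, our hard instances use continuous noise. If all masses were multiples of $1/\mathrm{poly}(n)$, a learner might exploit divisibility, and Lemma~\ref{lem:mask} would not apply as it stands.

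\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Querying every singleton finds $k$ with $n$ queries. For the other bound we analyze the four steps of Algorithm~\ref{alg:est}. Let $x=\log k$. Since $1-2^{-y}\le y$ and $2^{-y}\le1/y$ for $y>0$, a test at level $j$ satisfies
\begin{equation}\label{eq:test}
\Pr(\text{positive})\le2^{x-j},\qquad\Pr(\text{negative})\le2^{j-x}.
\end{equation}

\paragraph{Step 1 (total and winner).}
The average nonzero mass is $1/k$, so $1/(k\Delta)\le D(I)\le\Delta/k$. Hence $x\in[a,b]$ and $b-a\le2\log N+2\le3\log N$.

\paragraph{Step 2 (bisection).}
This step makes at most $\log\log N+3$ tests, at distinct levels. By \eqref{eq:test} and a union bound over the levels, with probability at least $1-4\cdot2^{-h}\ge1-\delta/3$ no level $j\ge x+h$ tests positive and no level $j\le x-h$ tests negative. In that case the final endpoints satisfy $a<x+h$ and $b>x-h$, so $|a-x|\le h+1$.

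\paragraph{Step 3 (walk).}
Assume $|a-x|\le h+1$. Let $d_t$ be the distance of the level from $x$ after $t$ moves, and let $V_t=2^{\max\{d_t,4\}}$. If $d_t\ge1$, the distance grows by one with probability at most $2^{-d_t}$, and otherwise it shrinks by one. Thus the conditional expectation of $V_{t+1}/V_t$ is at most $2/32+1/2=9/16$ if $d_t\ge5$. It is at most $9/8$ if $3<d_t<5$, and it equals $1$ if $d_t\le3$.

Let $F_t$ count the times $s<t$ with $d_s\ge5$. Then $V_t(16/9)^{F_t}(8/9)^{t-F_t}$ is a supermartingale, with initial value at most $2^{h+1}$. Let $T=7h$. If $F_T\ge T/2$, its final value is at least
\[
16\,(128/81)^{T/2}\ge16\,(5/4)^{7h}\ge16\cdot4^h.
\]
By Markov's inequality, this has probability at most $2^{-h}\le\delta/3$. Otherwise more than half of the tested levels are within $5$ of $x$, and so is $j^*$.

\paragraph{Step 4 (averaging).}
If $|j^*-x|\le5$, then $z_{j^*}\in[2^{-32},2^{-1/32}]$. The map $z\mapsto\ln\log(1/z)$ is Lipschitz on a neighborhood of this interval, and $k=2^{j^*}\log(1/z_{j^*})$. So the output is within a factor $1+\eps$ of $k$ whenever $|\widehat z-z_{j^*}|$ is at most a small constant times $\eps$. By Hoeffding's inequality, $O(\eps^{-2}\log(1/\delta))$ tests ensure this with probability $1-\delta/3$. \qed

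\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

We first describe what the scans reveal about the clocks. The \emph{history} of a simulated run consists of the coins of the learner and of the simulator, together with the answers to the scans made so far. The \emph{reach} of a scan of $R$ is $\min\{\tau,\min_{i\in R}u_i\}$. Let $\ell_i$ be the largest reach of a scan containing $i$, or zero if there is none. The \emph{exposure} is $X=\sum_i\ell_i$, and it never decreases during a run. As before, $B$ is the set of pivots, which are exactly the elements returned by scans.

\begin{lemma}\label{lem:exposure}
Let the clocks be independent $\mathrm{Exp}(\lambda)$ variables, and fix $\tau$. At any given stage of the simulation:
\begin{enumerate}
\item[(a)] given the history, the variables $u_i-\ell_i$ for $i\notin B$ are independent and $\mathrm{Exp}(\lambda)$;
\item[(b)] the likelihood ratio of the history under rate $\lambda'$ against rate $\lambda$ is $(\lambda'/\lambda)^{|B|}e^{-(\lambda'-\lambda)X}$;
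\item[(c)] $\lambda\,\E X=\E|B|\le2q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the coins. The history is determined by $B$ and the clocks of its elements, because a scan of $R$ returns the earliest element of $R\cap B$, or is empty if there is none. Ignoring ties, the clock vectors that produce a given feasible history are exactly those with $u_i=\ell_i$ for $i\in B$ and $u_i>\ell_i$ for $i\notin B$. This is a product set, so (a) follows from memorylessness. It also shows that a feasible history has density
\[
\prod_{i\in B}\lambda e^{-\lambda\ell_i}\prod_{i\notin B}e^{-\lambda\ell_i}=\lambda^{|B|}e^{-\lambda X},
\]
which gives (b). The ratio in (b) has expectation one for every $\lambda'$, and $X\le n\tau$ is bounded. Differentiating at $\lambda'=\lambda$ gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $\gamma=\beta/(16q\Lambda)$. Consider a critical set $R$ with smallest clock $x$, and condition on the history at that moment. Every $i\in R$ has $\ell_i\ge x$. For the support of a row this holds by definition, and for a query it follows from Lemma~\ref{lem:rows}(b). Hence $|R|x\le X$.

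By Lemma~\ref{lem:exposure}(a), each clock $u_i$ with $i\in R\setminus B$ has a conditional density that is at most $\lambda$ and vanishes below $x$. Therefore, conditionally,
\begin{align*}
\Pr(\leak(R)>\gamma)
&\le\sum_{i\in R\setminus B}\E\min\left\{1,\frac{(x/u_i)^C}{\gamma}\right\}
\le\lambda|R|\int_x^\infty\min\left\{1,\frac{(x/s)^C}{\gamma}\right\}ds\\
&=\lambda|R|x\left(\frac{C}{C-1}\,\gamma^{-1/C}-1\right)
\le\lambda X\,\frac{2(2+\ln(1/\gamma))}{C}.
\end{align*}
The last step uses $C/(C-1)\le e^{2/C}$ and $e^y-1\le2y$ for $y\in[0,1]$.

Now take expectations, apply Lemma~\ref{lem:exposure}(c), and sum over the at most $3q$ critical sets. Some leak exceeds $\gamma$ with probability at most $12q^2(2+\ln(1/\gamma))/C\le\beta/2$. Since $8q\Lambda\gamma=\beta/2$, averaging Lemma~\ref{lem:mask} over the clocks completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:scale}}\label{app:scale}

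We need to know that the learner cannot confine an early element to a small set before that element has won. Consider a run on $M$ elements with queries $S_1,\dots,S_q$. The \emph{cells at time $t$} are the nonempty classes obtained by grouping, according to membership in $S_1,\dots,S_t$, the elements that have not won any of the first $t-1$ queries. A winner is \emph{new} if it has not won before.

\begin{lemma}\label{lem:cells}
Let $\eta\in(0,1)$, and consider the real run with independent $\mathrm{Exp}(1)$ clocks. With probability at least $1-2\cdot4^q\eta\,(2+\ln(M/\eta))$, the following holds for all $t$. If query $t$ has a new winner $I$, and $Z$ is its cell at time $t$, then $|Z|\,u_I>\eta$.
\end{lemma}

\begin{proof}
Let $f(x)=\min\{1/x,M/\eta\}$, so that $\E f(u_i)\le2+\ln(M/\eta)$. Define
\[
\Phi_t=\sum_{Z\text{ cell at time }t}\ \frac1{|Z|}\sum_{i\in Z}f(u_i).
\]
At time zero there is a single cell. We pass from time $t-1$ to time $t$ in two moves.

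First we delete the winner of query $t-1$ from its cell, if there is a winner and it is new. This removes that cell or at most doubles its average.

Then $S_t$ splits each remaining cell into at most two parts. Condition on the learner's coins and the first $t-1$ answers, which determine $S_t$. Permuting the pairs $(u_i,U_i)$ within a remaining cell preserves their prior law, all earlier totals, and the weights and probabilities of all earlier winners. So these pairs are conditionally exchangeable, and each part has the same conditional expected average as the cell it comes from.

It follows that $\E\Phi_t\le4\,\E\Phi_{t-1}$, and hence $\E\Phi_t\le4^t(2+\ln(M/\eta))$. If $|Z|u_I\le\eta$ at time $t$, then $f(u_I)\ge|Z|/\eta$, and so $\Phi_t\ge1/\eta$. Markov's inequality and a sum over $t\le q$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scale}]
Take a learner that makes $q-1$ queries and gives a factor-two estimate with probability at least $2/3$ whenever all nonzero masses are at least $1/N$. Such distributions have spread at most $N\le\Delta$. Let $q_0=\lfloor\log\log N\rfloor$. We may assume $q\le q_0$, since otherwise the bound already holds. Asymptotic notation refers to $N\to\infty$.

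\paragraph{Step 1 (instances).}
Let
\[
C=C_0(q_0,1/20)=O(q_0^3\log q_0),\qquad M=\lfloor N^{1/(3C)}\rfloor,\qquad L=\lfloor\tfrac16\log M\rfloor.
\]
Note that $M\to\infty$. Give the first $M$ elements the weights \eqref{eq:weights} with independent $\mathrm{Exp}(1)$ clocks. The other elements have weight zero, and we remove them from all queries. The cutoff $\tau$ is one of $8^{-1},\dots,8^{-L}$, so $M\tau\ge\sqrt M$.

With probability at least $1-1/M$, all clocks are at least $M^{-2}$. The nonzero weights then lie in $[1,2M^{2C}]$, and their sum is at most $2M^{2C+1}\le N$. Thus all nonzero masses are at least $1/N$.

The support size is binomial, with mean between $\frac{15}{16}M\tau$ and $M\tau$. It lies in $[0.9M\tau,1.1M\tau]$ with probability $1-o(1)$. So, with probability at least $2/3-o(1)$, the real output belongs to
\[
J_\tau=[0.45M\tau,\ 2.2M\tau].
\]
These $L$ intervals are disjoint.

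\paragraph{Step 2 (fixing the randomness).}
Let $\eta=(\log N)^{-4}$. Call a simulated run with cutoff $\tau$ \emph{good} if:
\begin{enumerate}
\item[(i)] its output is in $J_\tau$;
\item[(ii)] every new winner satisfies $|Z|u_I>\eta$, as in Lemma~\ref{lem:cells};
\item[(iii)] its final exposure is at most $40q$.
\end{enumerate}
Since $4^q\le\log^2N$, Lemma~\ref{lem:cells} shows that (ii) fails in the real run with probability $o(1)$. Conditions (i) and (ii) depend only on the clocks and on the learner's view. By Lemma~\ref{lem:sim}, they transfer to the simulated run at a cost of $1/20$. Condition (iii) fails with probability at most $1/20$, by Lemma~\ref{lem:exposure}(c) and Markov's inequality.

For large $N$, each cutoff therefore gives a good run with probability at least $1/2$. The laws of the clocks and coins do not depend on $\tau$. Hence we can fix distinct clocks and all coins so that at least $L/2$ cutoffs give good runs. From now on, a run is determined by which of its scans are empty.

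\paragraph{Step 3 (the weight of the winner).}
Call a scan made inside $\meas(e_I)$, when the winner's weight is reported, a \emph{follow-up}. Consider the first empty follow-up of a good run, and suppose it occurs in query $t$ with winner $I$. We claim that
\begin{equation}\label{eq:window}
u_I\le\tau\le\frac{80q}{\eta}\,u_I.
\end{equation}
The first inequality holds because $I$ is a pivot, and pivots are alive.

For the second, note first that $I$ is new. Otherwise an earlier call $\meas(e_I)$ would have made no scan or appended a row, since no earlier follow-up was empty. In both cases $e_I$ would now be in the span of the rows, and no scan would take place.

Let $Z$ be the cell of $I$ at time $t$. The scanned set is $R=\supp v$, where $v=e_I-\sum_sc_sv_s$. The vector $\sum_sc_sv_s$ is a combination of $\one_{S_1},\dots,\one_{S_t}$ and of the unit vectors of earlier winners, so it is constant on $Z$. It equals one at $I$, because $v$ vanishes at pivots. Thus $v=-1$ on $Z\setminus\{I\}$. Since $R$ is nonempty, (ii) gives
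\[
|R|\ge\max\{1,|Z|-1\}\ge\frac{|Z|}{2}\ge\frac{\eta}{2u_I}.
\]
The scan is empty, so its reach is $\tau$, and (iii) gives $|R|\tau\le X\le40q$. This proves \eqref{eq:window}.

\paragraph{Step 4 (counting).}
Each query makes at most one scan that is not a follow-up. So there are at most $2^q$ runs without an empty follow-up. Each has a single output, and is therefore good for at most one cutoff.

Among the other runs, consider those whose first empty follow-up occurs in query $t$. They have at most $2^t$ histories up to that scan, which gives at most $2^{q+1}$ histories over all $t$. Each history determines $u_I$. By \eqref{eq:window}, it accounts for at most $1+\log(80q/\eta)=O(\log\log N)$ cutoffs with good runs. Altogether,
\[
\frac L2\le2^q\cdot O(\log\log N).
\]
Since $L=\Omega((\log N)/C)$, we obtain
\[
q\ge\log\log N-\log C-\log\log\log N-O(1)
\ge\log\log N-(4+o(1))\log\log\log N.
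\]
For large $N$, this implies the stated bound on $q-1$.
\end{proof}

\section{Proof of Theorem~\ref{th:accuracy}}\label{app:accuracy}

Write $Q=Q(n,\Delta,\eps,\delta)$ and $q=Q+1$. No number is within a factor two of both $1$ and $5$, so $Q\ge1$ and it suffices to bound $q$. Let $M=\lceil c_1\eps^{-2}\ln(1/\delta)\rceil$ for a large absolute constant $c_1$. Assume first that $n\ge M$. We may also assume $q\le M$.

\paragraph{Step 1 (two models).}
Let $p=1/32$ and $p'=(1+\eps)^4p\le1/2$. Set $\lambda=-\ln(1-p)$ and $\lambda'=-\ln(1-p')$. Both rates are below one, and
\[
0\le\lambda'-\lambda\le2(p'-p)\le30\eps p\le30\eps\lambda.
\]
Use the weights \eqref{eq:weights} on $M$ elements, with $\tau=1$ and $C=C_0(M,\delta/10)$. The clocks have rate $\lambda$ in the first model and rate $\lambda'$ in the second. Each element is alive with probability $p$ or $p'$, respectively.

\paragraph{Step 2 (the estimate distinguishes the models).}
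If $c_1$ is large enough, Chernoff's bounds give $0<k<(1+\eps)Mp$ in the first model and $k>Mp'/(1+\eps)$ in the second, each with probability at least $1-\delta/20$.

In either model, all clocks exceed $\delta/(20M)$ with probability at least $1-\delta/20$. The spread is then at most $2(20M/\delta)^C$. Both $M$ and $C$ are bounded by polynomials in $1/(\eps\delta)$, and $1/(\eps\delta)\ge3$. So this spread is at most $\exp((\eps\delta)^{-c'})$ for a suitable constant $c'$.

On these events, a correct estimate is below $(1+\eps)^2Mp$ in the first model and above it in the second. By Lemma~\ref{lem:sim}, comparing the simulated output with this threshold identifies either model with error probability at most $\delta'=1.2\,\delta\le0.4$.

\paragraph{Step 3 (information bound).}
The simulator is the same in both models. Let $P$ and $P'$ be the two laws of its final history. By Lemma~\ref{lem:exposure}(b) and~(c),
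\[
\mathrm{KL}(P\,\|\,P')
=\E_P|B|\left(\frac{\lambda'}{\lambda}-1-\ln\frac{\lambda'}{\lambda}\right)
\le2q\cdot\frac{(30\eps)^2}{2}=900\,q\eps^2.
\]
On the other hand, the data-processing inequality gives
\[
\mathrm{KL}(P\,\|\,P')\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}\ge\frac15\ln\frac{1}{2\delta}.
\]
Since $\delta\le1/3$, we conclude that $q=\Omega(\eps^{-2}\ln(1/\delta))$.

\paragraph{Step 4 (small domains).}
Suppose $n<M$. If $n\ge c_1\ln3$, increase $\eps$ and $\delta$ within their ranges until $c_1\eps^{-2}\ln(1/\delta)=n$. This does not increase $Q$, and it preserves the assumption on $\Delta$. The previous steps then give $Q=\Omega(n)$. If $n<c_1\ln3$, the bound $Q\ge1$ is enough. \qed

\section{Proof of Theorem~\ref{th:rounds}}\label{app:rounds}

\paragraph{Upper bound.}
Let $g=\lceil(\log n)^{1/r}\rceil$, and start with the interval of levels $[0,g^r]$. Regard its left end as positive and its right end as negative. In each batch, divide the current interval into $g$ equal parts and test the $g-1$ dividing levels. Keep a part with a positive left end and a negative right end. After $r$ batches the interval is $[a,a+1]$ for some $a$.

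No level is tested twice in this search. As in Step~2 of Appendix~\ref{app:upper}, $|a-\log k|=O(1)$ with probability at least $5/6$. In the last batch, also make a large constant number of independent tests at each of the $g$ possible values of $a$. As in Step~4 of that appendix, the tests at the selected level give a factor-two estimate with probability at least $5/6$. The total number of queries is $O(rg)$.

\paragraph{Lower bound.}
Put the normalizing query in the first batch. Use the instances of Appendix~\ref{app:scale} with $M=n$ and $L=\lfloor\frac16\log n\rfloor$. The spread is unrestricted, so $C$ may be as large as we like. Modify the simulator so that the winner is always the earliest pivot in $S$. The clocks are almost surely distinct, so this changes the run with a probability that vanishes as $C\to\infty$. By Lemma~\ref{lem:sim}, for large $n$ and $C$ we can fix the clocks and coins so that the output lies in $J_\tau$ for at least $L/2$ cutoffs. These cutoffs have distinct final histories.

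Consider the cutoffs that share a given history at the start of a batch of $q'$ queries. Let $\tau^*$ be the largest of them and $\tau$ any other, and let $A=\{i:u_i\le\tau\}$. We claim that, throughout the batch:
\begin{itemize}
\item the rows of the $\tau^*$-run with pivots in $A$ agree on $A$ with the rows of the $\tau$-run, have the same pivots, and are created in the same calls;
\item all other rows of the $\tau^*$-run vanish on $A$.
\end{itemize}

The second property holds because a pivot is the earliest element of its row. The first holds at the start of the batch. Suppose it holds before both runs call $\meas$ on the same vector. By uniqueness of the decomposition restricted to $A$, the two reduced vectors agree on $A$. If they are nonzero on $A$, both runs append a row with the same pivot. Otherwise neither run creates a pivot in $A$.

It remains to check the calls made for winners. If a query meets $A$, Lemma~\ref{lem:rows}(b) shows that both runs return its earliest element, so they make the same second call. If it does not meet $A$, the $\tau$-run makes no second call. The $\tau^*$-run may call $\meas(e_I)$ with $I\notin A$, but the reduced vector then vanishes on $A$. This proves the claim.

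The $\tau^*$-run creates at most $2q'$ pivots in the batch. By the claim, the history under $\tau$ is determined by how many of them have clocks at most $\tau$. So each history has at most $2q'+1\le2q+1$ continuations through the batch. After $r$ batches we get $(2q+1)^r\ge L/2$, and hence $q=\Omega((\log n)^{1/r})$. \qed

\end{document}
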